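# The price of the angle condition in descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much speed a descent method loses when every step must make an angle at most $\phi$ with the negative gradient and pass the Armijo test with a fixed parameter $\gamma<\frac12$. For convex quadratics of condition number $\kappa$, in arbitrary dimension and with the Hessian known, the worst-case number of such steps needed to replace one Newton step is $(4/\pi^2+o(1))\log\kappa\,\log(1/\phi)$, as $\phi\to0$ and $\log\kappa/\log\log(1/\phi)\to\infty$. This is attained with a memorized steplength which grows by a fixed factor. We also find the leading term for wide cones.

For general objectives we give a method which respects any fixed angle. With bounded model Hessians it converges for $C^1$ Kurdyka-Łojasiewicz functions whose initial level set is bounded. For objectives bounded below, and with exact Lipschitz Hessians, it has the optimal complexity $O(\varepsilon^{-3/2})$, and convergence to a nondegenerate minimum is Q-quadratic.

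**Key words:** Nonlinear optimization, angle condition, Armijo test, memorized steplength, condition number, lower bound, Kurdyka-Łojasiewicz inequality.

## 1 Introduction

The angle test and the Armijo test together force a bounded sequence of iterates to converge to a single point. This was shown by Absil *et al.* [1] for analytic objectives, and by Noll and Rondepierre [19] for $C^1$ functions with the Kurdyka-Łojasiewicz (KL) property. On the other hand, the angle test may reject the Newton step when the Hessian is ill-conditioned, and it is therefore regarded as an obstacle to fast convergence [18, Section 3.3]. In [19, Theorem 3] a linesearch with memorized steplength converges quadratically under the *hypothesis* that the Newton directions pass the test. Other methods weaken the test near the solution [9], or switch to another kind of step when it fails [3]. The complexity bounds in [6, 8] hold for every direction in the cone, and so they describe the worst one.

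Here we ask how fast a method can be if it chooses the *best* steps which the two tests allow. We have not found this question in the literature. Let $N(\kappa,\phi)$ be the number of such steps needed to minimize a known convex quadratic of condition number $\kappa$, in the worst case over all dimensions. For $\phi=0$ no finite number suffices, and it takes of the order of $\sqrt\kappa$ steps just to halve the objective [16]. For $\phi>0$ a Kantorovich-type argument gives about $\log\kappa/(2\phi)$ steps when $\phi$ is small. We prove that this argument gives the right leading term for wide cones, but that for narrow cones the dependence on the angle is only logarithmic. For Armijo parameter $\gamma<\frac12$ and $\phi\le\frac1{16}$,

$$
N(\kappa,\phi)=\frac4{\pi^2}\,\log\kappa\,\log\frac1\phi+O_\gamma\!\left(\log\frac\kappa\phi\;\log\log\frac1\phi\right).
$$

The leading term resembles the number of shifts in the ADI method, which is governed by Zolotarev's rational approximation problem [2] and where geometric parameter sequences are classical. Steplengths on many scales, and lower bounds by potential theory, appear in [13] for first-order methods. Our lower bound cannot rest on polynomial or rational approximation alone, because each step may be perturbed by an arbitrary vector in the cone.

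We then show that for general objectives a fixed angle, however small, is compatible both with the complexity $O(\varepsilon^{-3/2})$ of cubic regularization [17, 5] and with Q-quadratic convergence. This needs exact Lipschitz Hessians, but no hypothesis on the Newton directions or on the condition number at the limit.

Section 2 fixes the terminology and Section 3 treats wide cones. The lower and upper bounds for narrow cones are proved in Sections 4 and 5. General objectives are the subject of Section 6.

## 2 Admissible steps

Throughout, $0<\gamma<\frac12$, $0<\phi<\frac\pi2$, $c=\cos\phi$ and $\delta=\sin\phi$. We write $g=\nabla f(x)$, $g^j=\nabla f(x^j)$ and $s^j=x^{j+1}-x^j$. Logarithms are natural unless a base is shown.

**Definition 1.** A step $s\neq0$ at a point $x$ with $g\ne0$ is *admissible* if

$$
-g^\top s\ge c\|g\|\|s\| \tag{1}
$$

and

$$
f(x)-f(x+s)\ge-\gamma\, g^\top s. \tag{2}
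$$

It is *weakly admissible* if it satisfies (1) and $f(x+s)\le f(x)$.

Admissible steps satisfy the strong descent condition of [1],

$$
f(x)-f(x+s)\ge\sigma\|g\|\|s\|, \tag{3}
$$

with $\sigma=c\gamma$. Conversely, for convex $f$ condition (3) implies weak admissibility with $c=\sigma$. Our lower bounds are proved for weakly admissible steps, so they also apply to trust-region methods which enforce (3), such as those of [19, Section 6].

**Definition 2.** For $\kappa>1$ let $\mathcal Q_\kappa$ be the class of functions $f(x)=\frac12x^\top Bx$, in any dimension, with $B\succ0$ and $\operatorname{cond}(B)\le\kappa$. Then $N(\kappa,\phi)$ is the least $N$ such that for every $f\in\mathcal Q_\kappa$ and every $x^1$ the minimizer can be reached from $x^1$ in at most $N$ admissible steps.

For $f\in\mathcal Q_\kappa$ the test (2) reads $s^\top Bs\le-2(1-\gamma)g^\top s$. In particular, it holds when $s^\top Bs\le-g^\top s$. For $J\subset\mathbb R$ we denote by $g_J$ the projection of $g$ onto the eigenspaces of $B$ with eigenvalues in $J$. We say that $g$ is *supported in* $J$ if $g=g_J$.

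**Lemma 1.** *Let $s=-t(g+e)$ with $t>0$ and $\|e\|\le\delta\|g\|$. Then (1) holds. If $f\in\mathcal Q_\kappa$, if $g$ and $e$ are supported in $(0,b]$, and if $tb(1+\delta)\le2(1-\gamma)$, then $s$ is admissible.*

*Proof.* The ball of radius $\delta\|g\|$ around $g$ lies in the cone of half-angle $\phi$ around $g$, which gives (1). Moreover,

$$
\|g+e\|^2-(1+\delta)g^\top(g+e)=\|e\|^2+(1-\delta)g^\top e-\delta\|g\|^2\le0 .
$$

Hence $s^\top Bs\le bt^2\|g+e\|^2\le-tb(1+\delta)g^\top s$. ∎

The constant $4/\pi^2$ comes from the function $\psi(u)=\max\{0,-\log|1-u|\}$, for which

$$
\int_0^\infty\psi(u)\frac{du}u=\int_0^1\frac{-\log(1-u)}u\,du+\int_0^1\frac{-\log v}{1+v}\,dv=\frac{\pi^2}6+\frac{\pi^2}{12}=\frac{\pi^2}4 . \tag{4}
$$

To pass between sums and integrals we use the following

**Lemma 2.** *Let $F\ge0$ be integrable on $\mathbb R$, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Let $Z=v_0+h\mathbb Z$ with $h>0$. Then*

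$$
h\sum_{v\in Z,\ |v|\ge h}F(v)\le\int F,\qquad\Big|\,h\sum_{v\in Z}F(v)-\int F\,\Big|\le h\sup F .
$$

*Proof.* Both estimates are clear for the indicator function of an interval containing $0$. Now integrate over the superlevel sets of $F$. ∎

## 3 Wide cones

We start with bounds which hold for every angle.

**Theorem 1.** *For all $\kappa>1$ and $0<\phi<\frac\pi2$,*

$$
\frac{\log\kappa}{2\log(32/c)}\le N(\kappa,\phi)\le\left\lceil\frac{\log\kappa}{2\log((1+\delta)/c)}\right\rceil .
$$

*The lower bound also holds for weakly admissible steps.*

*Proof.* 1) Scale $B$ so that its spectrum lies in $[1,\kappa]$, and put $R=\frac{1+\delta}{1-\delta}=(1+\delta)^2/c^2$. Suppose $g$ is supported in $[1,b]$. Let $A$ be obtained from $B$ by raising all eigenvalues below $b/R$ to $b/R$, and take $s=-A^{-1}g$. With $t=(R+1)/(2b)$ we have $\|A^{-1}g-tg\|\le t\delta\|g\|$, so (1) holds. Since $s^\top Bs\le s^\top As=-g^\top s$, the step is admissible. The new gradient is supported in $[1,b/R)$. Starting from $b=\kappa$, we obtain the upper bound.

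2) For the lower bound put $R=32/c$ and $n=1+\lfloor\log\kappa/(2\log R)\rfloor$. Let $B=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_i=R^{-2i}$. The starting point has coordinates $a_i=(2R)^i$, so that $g^1$ has coordinates $b_i=(2/R)^i$, and $a_ib_i=4^i$. We claim that every weakly admissible sequence satisfies

$$
\|x^k-x^1\|\le a_k/2,\qquad k=1,\dots,n. \tag{5}
$$

This gives $x^k\ne0$ for $k\le n$, so at least $n$ steps are needed.

3) Assume (5) for some $k<n$, and write $x,g,s$ for $x^k,g^k,s^k$. Then $\|g\|\ge|g_k|\ge b_k/2$. Split vectors as $v=(v',v'')$, where $v'$ consists of the first $k$ coordinates. We have $\|(g^1)''\|\le3b_k/R$, and therefore

$$
\|g''\|\le3b_k/R+\lambda_{k+1}a_k/2\le4b_k/R\le8\|g\|/R .
$$

Put $e(x)=\frac12\sum_{i\le k}\lambda_ix_i^2$. Since $f-e$ is convex and $f$ does not increase along the sequence,

$$
e(x)\le e(x^1)+\|(g^1)''\|\,a_k/2\le4^k,\qquad e(x+s)\le e(x)+\|g''\|\|s\| .
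$$

Next,

$$
-(g')^\top s'=2e(x)-\sum_{i\le k}\lambda_ix_i(x_i+s_i)\le3e(x)+e(x+s).
$$

Together with (1) this gives

$$
c\|g\|\|s\|\le4^{k+1}+2\|g''\|\|s\|\le4^{k+1}+\tfrac c2\|g\|\|s\| .
$$

Hence $\|s\|\le16a_k/c=a_{k+1}/4$, which proves (5) for $k+1$. ∎

*Remark 1.* For each fixed angle, $N(\kappa,\phi)$ is thus of order $\log\kappa$. If $c\to0$ and $\log\kappa/\log(1/c)\to\infty$, then $N\sim\log\kappa/(2\log(1/c))$. The dimension has to be left free, because in dimension $n$ the gradient steps with lengths $1/\lambda_i$, taken in order of decreasing $\lambda_i$, are admissible and reach the minimizer.

## 4 A lower bound for narrow cones

In this section and the next, $\phi\le\frac1{16}$ and $L=\log(1/\phi)$, so that $\log L\ge1$. The letter $C$ denotes absolute constants.

The freedom left by (1) can remove a spectral component of the error only after the gradient parts of the steps have reduced it by a factor of about $\phi$. By (4), the total reduction which one step can supply, on a logarithmic scale of eigenvalues, is $\pi^2/4$. The difficulty is that a method might enlarge its freedom by first making the gradient large. Monotonicity of $f$ will exclude this.

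**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds with $\nu_*=\frac4{\pi^2}L-C_0\log L$.*

*(a) For every $\kappa>1$ there are $f\in\mathcal Q_\kappa$ and $x^1$ such that at least $\nu_*\log\kappa$ weakly admissible steps are needed to reach the minimizer.*

*(b) For every $\kappa>\phi^{-4}$ there are $f\in\mathcal Q_\kappa$ and $x^1$ such that at least $\nu_*\log(\kappa\phi^4)$ weakly admissible steps are needed to reach a point with $f(x)\le\frac12f(x^1)$.*

*Proof.* 1) Let $n$ be large, $h=(\log\kappa)/n\le1$, and

$$
B=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda_i=e^{ih},\qquad x^1_i=\sqrt h\,\lambda_i^{-3/4}.
$$

Then $f(x^1)\le1$, and in case (b) also $f(x^1)\ge\frac12$. Suppose $N\ge1$ weakly admissible steps achieve the goal. Write

$$
s^j=-t_jg^j+p^j,\qquad p^j\perp g^j .
$$

By (1) we have $t_j>0$, $t_j\|g^j\|\ge\frac12\|s^j\|$ and $\|p^j\|\le\phi\|s^j\|$. Put $S_j=\sum_{l\le j}\sqrt{t_l}$.

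2) We first bound the perturbations $p^j$ in terms of the steplengths alone. Write $\|y\|_B^2=y^\top By$. For $\tau>0$, Lemma 2 applied to $F(v)=e^{v/2}/(1+e^v)$, whose integral is $\pi$, gives

$$
h\sum_i\frac{\lambda_i^{1/2}}{\lambda_i+1/\tau}\le4\sqrt\tau .
$$

By the Cauchy-Schwarz inequality, $((g^1)^\top y)^2\le4\sqrt\tau\,(\|y\|_B^2+\|y\|^2/\tau)$. Taking $\sqrt\tau=\|y\|/\|y\|_B$, as in the usual proof of Carlson's inequality, we get

$$
((g^1)^\top y)^2\le8\|y\|\|y\|_B .
$$

If $f(x^1+y)\le f(x^1)$, then $\|y\|_B^2\le2|(g^1)^\top y|$, and hence

$$
\|y\|_B^2+|(g^1)^\top y|\le C\|y\|^{2/3}. \tag{6}
$$

This applies to all $y^j=x^j-x^1$. With $r_j=\sum_{l\le j}\|s^l\|$ we obtain

$$
t_j\|g^j\|^2=-(g^1+By^j)^\top(y^{j+1}-y^j)\le Cr_j^{2/3},
$$

so $\|s^j\|\le C\sqrt{t_j}\,r_j^{1/3}$. Summation gives $r_j^{2/3}\le CS_j$, and therefore

$$
\|p^j\|\le C\phi\sqrt{t_jS_j}. \tag{7}
$$

In case (b), convexity and (6) also give

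$$
\tfrac14\le f(x^1)-f(x^{N+1})\le|(g^1)^\top y^{N+1}|\le CS_N. \tag{8}
$$

3) Put $\Lambda=1$ in case (a) and $\Lambda=\phi^{-4}$ in case (b). Let $I$ be the set of indices $i$ with $\lambda_i>\Lambda$ and $|\log(t_j\lambda_i)|\ge h$ for all $j$. Each $j$ excludes at most two indices, so

$$
\ell:=h|I|\ge\log(\kappa/\Lambda)-2Nh. \tag{9}
$$

Fix $i\in I$, and put $u_j=t_j\lambda_i$ and $P_j=\prod_{l\le j}(1-u_l)\ne0$. From $x_i^{j+1}=(1-u_j)x_i^j+p_i^j$ we get $x_i^1=x_i^{N+1}/P_N-\sum_jp_i^j/P_j$, and so

$$
1\le\frac{\lambda_i^{3/4}|x_i^{N+1}|}{\sqrt h\,|P_N|}+\sum_{j=1}^N\frac{\lambda_i^{3/4}|p_i^j|}{\sqrt h\,|P_j|}. \tag{10}
$$

3.1) Let $\chi(u)=\min\{u^{1/2},u^{-1/4}\}$, and define

$$
D_i=\sum_{j=1}^N\psi(u_j),\qquad E_i=\sum_{j=1}^N\chi(u_j),\qquad \Pi_j=\prod_{l\le j,\ u_l>4}(u_l-1),\qquad Q_j=\prod_{l\le j,\ u_l>4}\sqrt{u_l}.
$$

Then $|P_j|\ge e^{-D_i}\Pi_j$ and $\Pi_j\ge Q_j\ge1$. We have $\sqrt u\le3\chi(u)$ for $u\le4$, and a sum of numbers larger than $2$ is at most their product. Hence

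$$
\sqrt{\lambda_i}\,S_j=\sum_{l\le j}\sqrt{u_l}\le(1+3E_i)Q_j. \tag{11}
$$

Moreover,

$$
\sqrt{u_jQ_j}\,/\,\Pi_j\le3\chi(u_j). \tag{12}
$$

Indeed, the left side is at most $\sqrt{u_j}$ if $u_j\le4$, and at most $u_j^{3/4}/(u_j-1)$ otherwise.

3.2) Write $p_i^j=\sqrt h\,\|p^j\|\,w_i^j$, where $h\sum_i(w_i^j)^2\le1$, and put $W_i=\sum_j\chi(u_j)|w_i^j|$. Note that $\lambda_i^{3/4}\sqrt{t_jS_j}=\sqrt{u_j}\,(\sqrt{\lambda_i}S_j)^{1/2}$. By (7), (11) and (12), the sum in (10) is at most

$$
C\phi\,e^{D_i}(1+3E_i)^{1/2}W_i .
$$

Next put $z_i=\sqrt{\lambda_i/h}\,|x_i^{N+1}|$, so that $h\sum_iz_i^2=2f(x^{N+1})\le1$. In case (a) the first term in (10) vanishes. In case (b), by (11), (8) and $\lambda_i>\phi^{-4}$, it is at most

$$
e^{D_i}(1+3E_i)\,\lambda_i^{-1/4}z_i/S_N\le C\phi\,e^{D_i}(1+3E_i)z_i .
$$

In both cases we arrive at

$$
1\le C\phi\,e^{D_i}(1+3E_i)(W_i+z_i),\qquad i\in I. \tag{13}
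$$

4) Suppose $\ell>0$ and put $\nu=N/\ell$. We average over $i\in I$, using the first estimate of Lemma 2. By (4), the mean of $D_i$ is at most $\pi^2\nu/4$. Since $\int_0^\infty\chi\,du/u=6$, the mean of $E_i$ is at most $6\nu$. Since $\int_0^\infty\chi^2\,du/u=3$, the Cauchy-Schwarz inequality bounds the mean of $W_i$ by $\sqrt3\,\nu$. Finally, the mean of $z_i$ is at most $\ell^{-1/2}\le\sqrt\nu$.

Taking logarithms in (13) and applying Jensen's inequality, we find

$$
L\le\frac{\pi^2}4\,\nu+2\log(1+\nu)+C .
$$

Distinguishing the cases $\nu\le L$ and $\nu>L$, we deduce $\nu\ge\nu_*$ for a suitable absolute constant $C_0$.

5) We may assume $\nu_*>0$. Let $N^*$ be the largest integer strictly below $\nu_*\log(\kappa/\Lambda)$. Choose $n$ so large that $N^*<\nu_*(\log(\kappa/\Lambda)-2N^*h)$. If $N\le N^*$, then (9) gives $\ell>0$, and part 4) gives $N\ge\nu_*\ell>N^*$, a contradiction. ∎

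## 5 A growing memorized steplength

We now construct admissible steps which attain the bound of Theorem 2. Scale $B$ so that its smallest eigenvalue is $1$, and let $v_1$ be a corresponding unit eigenvector. Define $\eta\in(0,1)$ by $(1+\eta)^2=2(1-\gamma)$, and assume for the moment that $\delta\le\eta$. Three kinds of steps will be used.

A *gradient step* is $s=-tg$. A *seeding step* along a unit eigenvector $v$ with eigenvalue $\lambda$ is $s=-t(g\pm\delta\|g\|v)$. The sign is chosen so that the component of the new gradient along $v$ has modulus at least $t\lambda\delta\|g\|$. By Lemma 1, both kinds are admissible if the eigenvalues involved are at most $(1+\eta)/t$.

A *cutting step* at level $a\ge1/t$ is

$$
s=-t\,g_{[1,a]}-B^{-1}g_{(a,\infty)} .
$$

It produces the gradient $(I-tB)g_{[1,a]}$. It is admissible if

$$
\|g_{(a,\infty)}\|\le\delta\|g\|\qquad\text{and}\qquad t\,g_{[1,a]}^\top Bg_{[1,a]}\le\|g_{[1,a]}\|^2. \tag{14}
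$$

Indeed, $s=-t(g+e)$ with $e=((tB)^{-1}-I)g_{(a,\infty)}$, so $\|e\|\le\|g_{(a,\infty)}\|$, and the second condition gives $s^\top Bs\le-g^\top s$.

The following crude bound will handle the bottom of the spectrum.

**Lemma 3.** *If $g$ is supported in $[1,b]$, the minimizer can be reached in at most $C_\gamma(1+\log b)\log(2b/\delta)$ admissible steps.*

*Proof.* We stop as soon as the gradient vanishes.

1) Let $b>1$ and $a=(1+b)/2$. Make a seeding step along $v_1$ with $t=1/b$. Afterwards $\|g\|\le(2b/\delta)|v_1^\top g|$. A gradient step with $t=1/b$ multiplies $v_1^\top g$ by $1-1/b$, and multiplies $\|g_{(a,b]}\|$ by at most half this factor. After $\lceil\log_2(2b/\delta^2)\rceil$ such steps we have $\|g_{(a,b]}\|\le\delta\|g\|$. The cutting step at level $a$ with $t=1/a$ then satisfies (14), and leaves a gradient supported in $[1,a]$. We have thus halved $b-1$.

2) Repeat 1) until $b\le1+\eta$, and then replace $b$ by the largest eigenvalue in $[1,b]$. If $b=1$, one gradient step finishes. Otherwise apply 1) once more, so that $g$ is supported in $[1,a]$ with $a=(1+b)/2$.

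Now make a seeding step with $t=1$ along a unit eigenvector $v$ for $b$. Afterwards $\|g_{[1,a]}\|\le|v^\top g|/\delta$. A gradient step with $t=1$ multiplies $|v^\top g|$ by $b-1$, and multiplies $\|g_{[1,a]}\|$ by at most $(b-1)/2$. After $\lceil\log_2\delta^{-2}\rceil$ such steps we have $\|g_{[1,a]}\|\le\delta\|g\|$. The Newton step equals $-(g+e)/b$ with $e=(bB^{-1}-I)g$, and $\|e\|\le\|g_{[1,a]}\|$. It is therefore admissible. ∎

For the rest of the spectrum we memorize the steplength and increase it by a fixed factor $\Theta$, as in [19, Algorithm 2]. For an integer $q\ge1$ put

$$
h=\frac{\log2}q,\qquad\Theta=e^h,\qquad w=\lceil\log_2(1/h)\rceil .
$$

We take the least $q$ for which

$$
(4w+11)h\le\frac12\qquad\text{and}\qquad\frac{\pi^2}{4h}-\log\frac1h-12\ge\log\frac1\delta. \tag{15}
$$

Then $1/h\le\frac4{\pi^2}L+C\log L$ and $w\le C\log L$.

**Lemma 4.** *If $2/\Theta<u\le2$, then $\prod_{i=0}^{wq-1}|1-u\Theta^{-i}|\le\delta$.*

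*Proof.* Let $F(v)=\min\{\psi(e^v),\log(1/h)\}$. By (4),

$$
\int F\ge\frac{\pi^2}4-\int_{1-h}^{1+h}\log\frac h{|1-r|}\,\frac{dr}r\ge\frac{\pi^2}4-4h .
$$

Lemma 2 gives

$$
\sum_{i\in\mathbb Z}F(\log u-ih)\ge\frac{\pi^2}{4h}-4-\log\frac1h .
$$

The terms with $i<0$ vanish. Since $\Theta^{-wq}=2^{-w}\le h$, and $\psi(r)\le2r$ for $r\le\frac12$, the terms with $i\ge wq$ sum to at most $4h/(1-e^{-h})\le8$. For $0\le i<wq$ we have $F(\log u-ih)\le-\log|1-u\Theta^{-i}|$. The claim now follows from (15). ∎

---

**Algorithm 1** Sweep with memorized steplength.

**Parameters:** $\kappa=2^m$ with an integer $m\ge1$, and $q,\Theta,w$ as above.

1. **Initialize**. Make a seeding step along $v_1$ with $t=1/\kappa$. Put $k=1$ and $\tau_1=2^{-w}\Theta/\kappa$.
2. **Tests**. With the current gradient $g$, check whether
$$\text{(T1)}\quad\|g_{(2/\tau_k,\infty)}\|\le\delta\|g\|,\qquad\qquad\text{(T2)}\quad\tau_k\,g^\top Bg\le\|g\|^2 .$$
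3. **Short step**. If one of the tests fails, make a gradient step with $t=\tau_k/4$ and return to step 2.
4. **Full step**. If both tests hold, make the cutting step with $t=\tau_k$ at level $2/\tau_k$. Stop if $k=mq$. Otherwise put $\tau_{k+1}=\Theta\tau_k$, increase $k$ by one and return to step 2.

---

**Theorem 3.** *For $\kappa>1$ and $0<\phi\le\frac1{16}$,*

$$
N(\kappa,\phi)\le\frac4{\pi^2}L\log\kappa+C_\gamma\log(\kappa/\phi)\log L ,
$$

*where $C_\gamma$ depends only on $\gamma$.*

*Proof.* If $\delta>\eta$, the claim follows from Theorem 1. So let $\delta\le\eta$. Rounding $\kappa$ up to a power of $2$ changes the leading term by $O(L)$, so we may assume $\kappa=2^m$. We run Algorithm 1 and then apply Lemma 3.

1) Call *stage $k$* the steps made while the counter equals $k$, not including the seeding step. Put $\tau_0=2^{-w}/\kappa$. During stage $k$ the gradient is supported in $[1,2/\tau_{k-1}]$, where $\tau_k\lambda\le2\Theta\le4$. Hence short steps are admissible. Full steps are admissible because (T1) and (T2) imply (14). After the seeding step no spectral component of the gradient increases in modulus.

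2) Consider any finite initial part of the run, containing $M$ short steps and ending with the gradient $\bar g$. Let $G_1$ be the gradient norm just after the seeding step, and put $V=\log(G_1/\|\bar g\|)$.

The component along $v_1$ starts with modulus at least $\delta G_1/(2\kappa)$. It is never cut, because $\tau_k\le2^{-w}\le h$. A full step multiplies it by $1-\tau_k\ge e^{-2\tau_k}$, and a short step by at least $e^{-h}$. Since $\sum_k\tau_k\le h/(1-e^{-h})\le2$, we obtain

$$
V\le\log(2\kappa/\delta)+4+hM. \tag{16}
$$

3) We now bound $M$ in terms of $V$.

3.1) If (T2) fails, the short step with $t=\tau_k/4$ gives

$$
\|(I-tB)g\|^2\le\|g\|^2-t\,g^\top Bg\le\tfrac34\|g\|^2 .
$$

So there are at most $7V$ such steps.

3.2) Group the stages into $m$ consecutive blocks of $q$ stages each. Let $G_\beta$ be the gradient norm at the beginning of block $\beta$, and put $G_\beta=\|\bar g\|$ if block $\beta$ is not reached. Suppose (T1) fails in stage $k$ of block $\beta$, after $\mu$ earlier short steps in this block. Then $2/\tau_k<\kappa$, so $k>(w+1)q$.

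The offending components have eigenvalues in $J=(2/\tau_k,2/\tau_{k-1}]$. By Lemma 4 with $u=\tau_{k-1}\lambda$, the full steps of stages $k-wq,\dots,k-1$ have multiplied each of them by a factor of modulus at most $\delta$. Each of the $\mu$ short steps had $t\lambda\in[\frac14,1]$ for $\lambda\in J$. All these steps were made after the beginning of block $\beta-w$. Hence

$$
\delta G_{\beta+1}\le\delta\|g\|<\|g_J\|\le\delta\,(3/4)^\mu\,G_{\beta-w}.
$$

It follows that (T1) causes at most $1+4\log(G_{\beta-w}/G_{\beta+1})$ short steps in block $\beta$. Summing over the blocks, we get at most $m+4(w+1)V$ such steps.

4) Altogether $M\le m+(4w+11)V$. Inserting (16) and using (15), we find

$$
M\le2m+(8w+22)\big(\log(2\kappa/\delta)+4\big)\le C\log(\kappa/\phi)\log L .
$$

In particular the algorithm stops. It makes

$$
mq=\frac{\log\kappa}h\le\Big(\frac4{\pi^2}L+C\log L\Big)\log\kappa
$$

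full steps. Its last gradient is supported in $[1,2^{w+1}]\subset[1,4/h]$, so Lemma 3 finishes in at most $C_\gamma L\log L$ further steps. ∎

Combining Theorems 2 and 3 gives our main result.

**Corollary 1.** *For $0<\gamma<\frac12$, $\kappa>1$ and $0<\phi\le\frac1{16}$,*

$$
\left|N(\kappa,\phi)-\frac4{\pi^2}\log\kappa\,\log\frac1\phi\right|\le C_\gamma\log\frac\kappa\phi\;\log\log\frac1\phi .
$$

*Remark 2.* The growth factor used in Algorithm 1 satisfies $\log\Theta\cdot\log(1/\phi)\to\pi^2/4$ as $\phi\to0$. Theorem 2 shows that no other way of choosing directions and steplengths improves the leading term. By part (b) of that theorem, if $\phi\to0$ and $\log\kappa/\log(1/\phi)\to\infty$, then halving the objective costs asymptotically as much as minimizing it exactly.

*Remark 3.* Algorithm 1 uses the spectral decomposition of $B$. The number $N(\kappa,\phi)$ measures the restriction imposed by the two tests, and is not a first-order oracle complexity.

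## 6 A method for general objectives

Even on quadratics, the tests can cost a number of steps of order $\log\kappa$. We now show that they need not affect the global complexity exponent or the local order of convergence. We may assume $\frac12\le c<1$, since increasing $c$ only makes (1) stricter.

We use Levenberg-Marquardt steps, whose angle with the gradient was already studied in [14], and we keep the model Hessian for several steps, as in [11]. The unusual feature is the third condition in (17), which bounds the forcing term of [10] from *below*. It keeps the new gradient close to a multiple of the last step, so that the gradient directions follow an inverse iteration and approach eigenvectors of the Hessian.

For symmetric $B$ write $B=B^+-B^-$, where $B^\pm\succeq0$ and $B^+B^-=0$.

---

**Algorithm 2** Regularized Newton method inside a fixed cone.

**Parameters:** $0<\gamma<\frac12$, $\frac12\le c<1$, $M_1>0$, $m=\lceil5/\delta^2\rceil$.

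1. **Initialize**. Choose $x^1$. Put $j=1$, $M=M_1$, $K=1$.
2. **Start a cycle**. Put $G=\|g^j\|$ and stop if $G=0$. Choose a symmetric matrix $B$.
3. **Trial step**. Put $g=g^j$ and $\Delta=\sqrt{G/M}$. Take $s=-(B^++\lambda I)^{-1}g$ with the least $\lambda>0$ such that
$$\|s\|\le\Delta,\qquad-g^\top s\ge c\|g\|\|s\|,\qquad\lambda\|s\|\ge\min\{\tfrac12,K\|g\|\}\,\|g\|. \tag{17}$$
4. **Acceptance test**. Check (2) and
$$\|\nabla f(x^j+s)-g-Bs\|\le G/(10m). \tag{18}$$
If one of them fails, declare a null step, multiply $M$ by $4$ and return to step 3.
5. **Serious step**. Put $x^{j+1}=x^j+s$ and increase $j$ by one. Double $K$ if the second condition in (17) holds with equality. If $\|g^j\|\le G/2$, call the cycle *contracting* and go to step 2. Otherwise, if this was the $m$-th serious step of the cycle, call it *complete* and go to step 2. In all other cases go to step 3.

---

The least $\lambda$ exists. Indeed, (17) holds for large $\lambda$, while for small $\lambda$ the first condition fails if $g\notin\operatorname{range}B^+$, and the third fails otherwise. Every serious step is admissible, and in step 3 we always have $\|g\|>G/2$.

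**Lemma 5.** *Let $P$ be the spectral projection of $B$ for its negative eigenvalues, and let $Q=I-P$.*

*(a) If $\|s\|<\Delta$ in step 3, then $\lambda\|s\|\le c\|g\|$.*

*(b) The last gradient of a cycle satisfies $\|Qg\|\le1.1\,G$.*

*(c) Every complete cycle contains a serious step with $\|s\|=\Delta$.*

*Proof.* We have $-g^\top s\ge\lambda\|s\|^2$. So if $\lambda\|s\|>c\|g\|$, the last two conditions in (17) are strict, and minimality of $\lambda$ forces $\|s\|=\Delta$. This proves (a).

Next, $Q(g+Bs)=-\lambda Qs$ and $\lambda Ps=-Pg$. The first identity gives $\|Q(g+Bs)\|\le\|Qg\|$, and (b) follows by summing (18) over the cycle.

If $\|s\|<\Delta$, then by (a),

$$
\|Q(g+Bs)\|^2=\lambda^2\|s\|^2-\|Pg\|^2\le\|Qg\|^2-\delta^2\|g\|^2,
$$

whence $\|Q(g+Bs)\|\le\|Qg\|-\delta^2G/4$. If this happened $m$ times in one cycle, $\|Qg\|$ would drop by at least $\frac54G-\frac1{10}G>G$, which is impossible. This proves (c). ∎

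Recall that $f\in C^1$ has the KL property if for each $\bar x$ there is a continuous concave function $\varphi$ on some $[0,r]$, of class $C^1$ on $(0,r)$, with $\varphi(0)=0$ and $\varphi'>0$, such that $\varphi'(f(x)-f(\bar x))\|\nabla f(x)\|\ge1$ for all $x$ near $\bar x$ with $f(x)>f(\bar x)$.

**Theorem 4.** *Let $x^j$ be generated by Algorithm 2.*

*(a) Suppose $f$ is of class $C^1$ and has the KL property, the set $\{x:f(x)\le f(x^1)\}$ is bounded, and the matrices $B$ are uniformly bounded. Then the algorithm stops at a critical point, or $x^j$ converges to one.*

*(b) Suppose $f$ is bounded below, $\nabla^2f$ is Lipschitz on $\mathbb R^n$ with constant $H>0$, and each cycle uses the Hessian at its first point as $B$. Then for $0<\varepsilon<\|g^1\|$ an iterate with $\|g^j\|\le\varepsilon$ is found after at most*

$$
C\Big(1+\big(f(x^1)-\inf f\big)\,\varepsilon^{-3/2}+\log(\|g^1\|/\varepsilon)\Big)
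$$

*trial steps, where $C$ depends only on $c,\gamma,H,M_1$.*

*(c) Under the hypotheses of (b), if the sequence is infinite and converges to a critical point $\bar x$ with $\nabla^2f(\bar x)\succ0$, then it converges Q-quadratically.*

*Proof.* 1) We prove (a). At a fixed noncritical point the tests (2) and (18) hold for all sufficiently short steps satisfying (1). So only finitely many null steps are made there, and we may assume the sequence is infinite.

Convergence now follows as in [1, 19]. Let $\bar x$ be an accumulation point, so that $f(x^j)$ decreases strictly to $f(\bar x)$. For $x^j$ near $\bar x$, concavity of $\varphi$ and (3) give

$$
c\gamma\|s^j\|\le\varphi(f(x^j)-f(\bar x))-\varphi(f(x^{j+1})-f(\bar x)).
$$

Summing from an index at which $x^j$ is close enough to $\bar x$, we see that the sequence stays near $\bar x$ and has finite length. Hence $x^j\to\bar x$.

Suppose $\nabla f(\bar x)\ne0$. Since $s^j\to0$ and $g^j=-(B^++\lambda I)s^j$, we have $\lambda\|s^j\|/\|g^j\|\to1$. By Lemma 5(a), $\|s^j\|=\Delta$ for large $j$. As $G\to\|\nabla f(\bar x)\|$, this forces $M\to\infty$. So there are infinitely many null steps, with lengths tending to $0$ and base points tending to $\bar x$. But $f$ is $C^1$, the matrices $B$ are bounded and $\nabla f(\bar x)\neq0$, so such steps eventually satisfy (2) and (18). This is a contradiction.

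2) We turn to (b). All trial segments of a cycle lie within distance $m\sqrt{G/M_1}$ of its first point. On these segments,

$$
\|\nabla^2f-B\|\le\theta:=Hm\sqrt{G/M_1}.
$$

Put $\xi=Hm/\sqrt{M_1M}$, so that $\theta\Delta=\xi G$. The left side of (18) is at most $\xi G$. Using $s^\top Bs\le-g^\top s$ and $G\|s\|\le2\|g\|\|s\|\le-4g^\top s$, we also get

$$
f(x^j+s)-f(x^j)\le\tfrac12g^\top s+\tfrac12\xi G\|s\|\le(\tfrac12-2\xi)\,g^\top s .
$$

Both tests therefore hold once $M$ is large. Thus $M\le\bar M$ throughout, and $\bar M$ and the number of null steps are bounded in terms of $c,\gamma,H,M_1$. By Lemma 5(c), a complete cycle decreases $f$ by at least

$$
\tfrac\gamma4\,G^{3/2}\,\bar M^{-1/2}. \tag{19}
$$

3) It remains to count the contracting cycles. Charging steps which shrink the gradient to steps which decrease $f$ is an idea from [15, 12]. Here negative curvature may make the gradient grow, and we need the following claim. *If a cycle with data $G,B$ is followed by a contracting cycle with data $G',B'$, then $G'\le K_0G$, where $K_0\ge1$ depends only on $m,H,M_1$.*

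3.1) Let $P,Q,\theta$ belong to the first cycle, so that $\|B'-B\|\le\theta$. Let $E$ be the spectral projection of $B'$ for the eigenvalues larger than $10\theta$. The identity

$$
EP=\int_0^\infty e^{-tB'}E(B'-B)Pe^{tB}\,dt
$$

gives $\|EP\|\le\frac1{10}$, a case of the Davis-Kahan theorem [7]. By Lemma 5(b), the first gradient $g'$ of the second cycle satisfies $\|Eg'\|\le0.1\,G'+1.1\,G$. Hence

$$
\|(I-E)g'\|\ge0.9\,G'-1.1\,G .
$$

3.2) For each serious step of the second cycle,

$$
g+B's=\big(I+(B')^-/\lambda\big)g+(B')^+s .
$$

The matrix in the first term commutes with $E$ and does not shorten any vector. Moreover, $\|(I-E)(B')^+s\|\le10\theta\sqrt{G'/M_1}$. By (18), the norm $\|(I-E)g\|$ therefore drops by at most $10m\theta\sqrt{G'/M_1}+0.1\,G'$ over the whole cycle. Since the cycle is contracting,

$$
0.5\,G'\ge0.8\,G'-1.1\,G-10Hm^2\sqrt{GG'}/M_1 .
$$

This proves the claim.

4) Consider the cycles which begin before the first iterate with $\|g^j\|\le\varepsilon$. Each has $G>\varepsilon$. At most $1+\log_2(\|g^1\|/\varepsilon)$ contracting cycles precede the first complete one. By 3), a complete cycle with initial gradient norm $G$ is followed by at most $1+\log_2(K_0G/\varepsilon)$ consecutive contracting ones. Now

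$$
2+\log_2(K_0G/\varepsilon)\le C(G/\varepsilon)^{3/2},
$$

and by (19) the sum of $G^{3/2}$ over all complete cycles is at most $C(f(x^1)-\inf f)$. Each cycle has at most $m$ serious steps, so (b) follows.

5) We prove (c), with constants now depending on $f$ and $\bar x$. Let $B_j,\lambda_j,K_j$ be the data of the $j$-th serious step. Then $B_j\to\bar B:=\nabla^2f(\bar x)$. For large $j$ we therefore have $B_j\succ0$ and $\|s^j\|\le C\|g^j\|$.

Near $\bar x$ the quantities $\|\nabla f(x)\|$, $\|x-\bar x\|$ and $(f(x)-f(\bar x))^{1/2}$ are comparable. Since $f$ decreases, all iterates of a late cycle lie within distance $CG$ of $\bar x$. Hence $\|s^j\|\le CG<\sqrt{G/\bar M}\le\Delta$, and the first condition in (17) is strict for large $j$. Lemma 5(a) then gives $\lambda_j/(\|B_j\|+\lambda_j)\le c$, so $\lambda_j\le\bar\lambda$ for some $\bar\lambda$. Using $G<2\|g^j\|$, we also obtain

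$$
g^{j+1}=-\lambda_js^j+r^j,\qquad\|r^j\|\le C\|g^j\|^2. \tag{20}
$$

5.1) Suppose the second condition in (17) holds with equality for infinitely many $j$. Then $K_j\to\infty$, and the third condition gives

$$
\frac{\|r^j\|}{\lambda_j\|s^j\|}\le C\max\{2\|g^j\|,1/K_j\}\to0 .
$$

Put $u^j=g^j/\|g^j\|$ and $T_\lambda u=(\bar B+\lambda I)^{-1}u/\|(\bar B+\lambda I)^{-1}u\|$. By (20),

$$
u^{j+1}=T_{\lambda_j}u^j+o(1).
$$

For unit vectors $u$ let $\omega(u)=u^\top\bar Bu$. The map $T_\lambda$ reweights the spectral distribution of $u$ by a strictly decreasing function of the eigenvalue. Therefore the continuous function

$$
d(u)=\min_{0\le\lambda\le\bar\lambda}\big(\omega(u)-\omega(T_\lambda u)\big)
$$

is nonnegative and vanishes only at eigenvectors of $\bar B$. We have

$$
\omega(u^{j+1})\le\omega(u^j)-d(u^j)+o(1). \tag{21}
$$

5.2) We claim that $\omega(u^j)$ converges. If not, choose a number $v$ strictly between its lower and upper limits which is not an eigenvalue of $\bar B$. Infinitely many $j$ satisfy $\omega(u^j)<v\le\omega(u^{j+1})$. Along these indices (21) gives $d(u^j)\to0$ and $\omega(u^j)\to v$. So $v$ is an eigenvalue, a contradiction.

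Now (21) gives $d(u^j)\to0$ along the whole sequence. Thus $u^j$ approaches the set of eigenvectors of $\bar B$, and the angle between $-s^j$ and $g^j$ tends to $0$. This contradicts the assumption made in 5.1).

5.3) Consequently $K_j$ is eventually equal to a constant $K$, and the first two conditions in (17) are eventually strict. The third then holds with equality, so $\lambda_j\|s^j\|\le K\|g^j\|^2$. By (20),

$$
\|g^{j+1}\|\le(K+C)\|g^j\|^2 .
$$

Since $\|g^j\|$ and $\|x^j-\bar x\|$ are comparable, the convergence is Q-quadratic. ∎

*Remark 4.* For dimension-independent bounds, the exponent $3/2$ in (b) cannot be improved even by methods which obey no angle condition [4]. We do not claim that the dependence on $\phi$ of the constants in Theorem 4 is optimal. The sharp count of Corollary 1 is proved for quadratics only.

## References

1. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.
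2. B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38(4):1227–1248, 2017.
3. E. Bergou, Y. Diouane, S. Gratton. A line-search algorithm inspired by the adaptive cubic regularization framework and complexity analysis. arXiv:1805.11588, 2018.
4. Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.
5. C. Cartis, N.I.M. Gould, Ph.L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part II: worst-case function- and derivative-evaluation complexity. *Mathematical Programming*, 130:295–319, 2011.
6. C. Cartis, Ph.R. Sampaio, Ph.L. Toint. Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. *Optimization*, 64(5):1349–1361, 2015.
7. C. Davis, W.M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.
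8. E. de Klerk, F. Glineur, A.B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, 11(7):1185–1199, 2017.
9. T. De Luca, F. Facchinei, C. Kanzow. A semismooth equation approach to the solution of nonlinear complementarity problems. *Mathematical Programming*, 75:407–439, 1996.
10. R.S. Dembo, S.C. Eisenstat, T. Steihaug. Inexact Newton methods. *SIAM Journal on Numerical Analysis*, 19(2):400–408, 1982.
11. N. Doikov, E.M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. In *Proceedings of the 40th International Conference on Machine Learning*, 2023.
12. S. Gratton, S. Jerad, Ph.L. Toint. Yet another fast variant of Newton's method for nonconvex optimization. arXiv:2302.10065, 2023.
13. J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. arXiv:2111.03137, 2021.
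14. D.W. Marquardt. An algorithm for least-squares estimation of nonlinear parameters. *Journal of the Society for Industrial and Applied Mathematics*, 11(2):431–441, 1963.
15. K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM Journal on Optimization*, 33(3):1440–1462, 2023.
16. A.S. Nemirovsky, D.B. Yudin. *Problem complexity and method efficiency in optimization*. Wiley, New York, 1983.
17. Yu. Nesterov, B.T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.
18. J. Nocedal, S.J. Wright. *Numerical optimization*. Springer, New York, second edition, 2006.
19. D. Noll, A. Rondepierre. Convergence of linesearch and trust-region methods using the Kurdyka-Łojasiewicz inequality. In *Computational and Analytical Mathematics*, Springer Proceedings in Mathematics & Statistics 50, pages 593–611. Springer, New York, 2013.
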